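\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\tr}[1]{{#1}^{\intercal}}
\newcommand{\ms}[2]{{#1}{\times}{#2}}
\newcommand{\FMMA}[4]{\langle{#1}{\times}{#2}{\times}{#3}{:}{#4}\rangle}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sv}[4]{\texttt{#1}&\texttt{#2}&\texttt{#3}&\texttt{#4}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\title{A non-commutative algorithm for multiplying a $\ms{4}{4}$ matrix by a
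$\ms{4}{6}$ matrix using $72$ multiplications over rings containing $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two $\ms{4}{4}$ matrices can be multiplied with $48$ non-commutative
multiplications. This was discovered by computer search over the complex
numbers, and Dumas, Pernet and Sedoglavic made the algorithm valid over every
ring containing an inverse of~$2$. For the product of a $\ms{4}{4}$ matrix by a
$\ms{4}{6}$ matrix, the best known count has been~$73$ since 2023.

We lower this count to~$72$ over every ring containing an inverse of~$2$. More
generally, over the same rings and for every $n\geq2$, one formula multiplies a
$\ms{4}{4}$ matrix by a $\ms{4}{2n}$ matrix with $24n$ multiplications. It is
built from six signed permutation matrices taken from the Mermin--Peres square,
and its proof is short enough to be checked by hand. The case $n=2$ gives a
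computer-free derivation of the bound~$48$.
\end{abstract}

\section{Introduction}

Since Strassen multiplied $\ms{2}{2}$ matrices with seven
products~\cite{strassen69}, much effort has gone into the number of
multiplications needed for other small formats. The algorithms sought are
\emph{non-commutative}, so that they remain valid when the entries are
themselves matrices.

For $\ms{4}{4}$ matrices, the count~$49$ given by two levels of Strassen's
algorithm was lowered to~$47$ in characteristic~$2$~\cite{fawzi} and to~$48$
over the complex numbers~\cite{kaporin,alphaevolve}. Dumas, Pernet and
Sedoglavic~\cite{dps} then found a version of the algorithm
of~\cite{alphaevolve} with coefficients in~$\ZZ[1/2]$. Later work studied its
possible coefficient rings~\cite{msy}, improved its accuracy and its number of
additions~\cite{accurate,practice}, placed it in a one-parameter
family~\cite{lwh}, and analysed the linear relations among its
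terms~\cite{agarwal}.

The product of a $\ms{4}{4}$ matrix by a $\ms{4}{6}$ matrix did not benefit from
this progress. Adding the $26$ multiplications that Hopcroft and Kerr~\cite{hk}
need for two more columns gives~$74$, whereas Smirnov had reached~$73$ in
2023~\cite{smirnov}. The latter is the value recorded in Sedoglavic's
catalogue~\cite{catalogue}, and to our knowledge the large searches carried out
since then~\cite{alphaevolve,kw,perminov} have not improved it.

We show that the count~$48$ is the first of a sequence whose second member
improves this record.

\begin{theorem}\label{thm:main}
Let $R$ be an associative ring, not necessarily commutative, in which $2$ is
invertible. For every $n\geq2$, there is a bilinear algorithm with coefficients
in $\ZZ[1/2]$ that multiplies a $\ms{4}{4}$ matrix by a $\ms{4}{2n}$ matrix
over~$R$ with $24n$ multiplications. In particular, $72$ multiplications suffice
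for a $\ms{4}{4}$ matrix by a $\ms{4}{6}$ matrix.
\end{theorem}

To compute $\mat{A}\cdot\mat{B}$, we arrange the $2n$ columns of~$\mat{B}$ on a
cycle. Each edge of the cycle does half of the work for each of its two columns.
This amounts to sixteen products, which we replace by twelve at the price of an
error. The error of an edge has the form $\mat{M}\mat{A}-\mat{A}\mat{N}$, with
constant matrices $\mat{M}$ and~$\mat{N}$, and such an error is removed by
linear operations on the input and the output. For the two halves of each column
to fit together, the constant matrices must satisfy commutation relations all
around the cycle. Four matrices suffice for four columns, and the
Mermin--Peres square~\cite{mermin,peres} provides the two others that we use for
six columns.

We arrived at this construction by studying the rational formulas of~\cite{dps}.
Two features of these formulas that it generalises were recorded by
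Agarwal~\cite[Theorem~4.3 and Proposition~4.12]{agarwal}: the $48$ left factors
split into sixteen linearly dependent triples, and the sixteen terms with
factors of rank two split into four blocks.

Section~\ref{sec:framework} fixes the framework and recalls the identity that
saves one product out of four. Section~\ref{sec:involutions} introduces the six
matrices and the cycle. Section~\ref{sec:decomposition} gives the decomposition
and proves Theorem~\ref{thm:main}. It also shows that $24n$ is optimal among
decompositions whose left factors have mean rank at most~$4/3$.
Section~\ref{sec:lrp} lists the coefficients of the algorithm with $72$
multiplications, and Section~\ref{sec:slp} counts its additions.

\section{Tensor decompositions and a three-product identity}\label{sec:framework}

\subsection{Trilinear representation of the matrix product}

Let $\mat{A}$, $\mat{B}$ and $\mat{C}$ be matrices of indeterminates of sizes
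$\ms{\ell}{m}$, $\ms{m}{p}$ and $\ms{\ell}{p}$. We write $b_{i}$ and $c_{i}$ for
the columns of $\mat{B}$ and~$\mat{C}$, numbered from~$0$.

\begin{definition}
A \emph{tensor decomposition} $\FMMA{\ell}{m}{p}{r}$ is an identity
\begin{equation}\label{eq:trilinear}
 \sum_{i=0}^{p-1}\tr{c_{i}}\mat{A}\,b_{i}
 =\sum_{h=1}^{r}L_{h}(\mat{A})\,R_{h}(\mat{B})\,P_{h}(\mat{C}),
\end{equation}
where $L_{h}$, $R_{h}$ and $P_{h}$ are linear forms. We identify each form with
its matrix of coefficients and call $L_{h}$ a \emph{left factor}. As
in~\cite{dps}, the \emph{type} of the decomposition is the polynomial
$\sum_{h}X^{\operatorname{rank}L_{h}}Y^{\operatorname{rank}R_{h}}
Z^{\operatorname{rank}P_{h}}$.
\end{definition}

Comparing the coefficients of the entries of~$\mat{C}$ in~\eqref{eq:trilinear}
expresses every entry of $\mat{A}\cdot\mat{B}$ as a linear combination of the
$r$ products $L_{h}(\mat{A})R_{h}(\mat{B})$. In each of them the entries
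of~$\mat{A}$ stand to the left of those of~$\mat{B}$. If $2$ is invertible in a
ring, then $\ZZ[1/2]$ maps to the centre of that ring. Hence a decomposition
with coefficients in $\ZZ[1/2]$ gives an algorithm over every such ring, and it
is enough to check~\eqref{eq:trilinear} for matrices over~$\QQ$.

\subsection{Four products replaced by three, with an error}

\begin{lemma}\label{lem:three}
The following polynomial identity holds:
\begin{multline}\label{eq:three}
 \tfrac12\,\alpha\,(x+2\beta)(y+2\gamma)
 -\tfrac12\,\bar\alpha\,(x-2\bar\beta)(y-2\bar\gamma)
 -\tfrac12\,(\alpha-\bar\alpha)\,xy\\
 =(\alpha\beta+\bar\alpha\bar\beta)\,y
 +(\alpha\gamma+\bar\alpha\bar\gamma)\,x
 +2(\alpha\beta\gamma-\bar\alpha\bar\beta\bar\gamma).
\end{multline}
\end{lemma}

\begin{proof}
The first two terms on the left expand to
$\frac12\alpha xy+\alpha\beta y+\alpha\gamma x+2\alpha\beta\gamma$ and
$-\frac12\bar\alpha xy+\bar\alpha\bar\beta y+\bar\alpha\bar\gamma x
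-2\bar\alpha\bar\beta\bar\gamma$. The third term cancels the multiples of~$xy$.
\end{proof}

Here and below, a bar is only a label. We will take $\alpha,\bar\alpha$ linear
in~$\mat{A}$, then $\beta,\bar\beta,x$ linear in~$\mat{B}$, and
$\gamma,\bar\gamma,y$ linear in~$\mat{C}$. The left side of~\eqref{eq:three}
then costs three multiplications. The right side consists of four useful
products and the \emph{error}
$2(\alpha\beta\gamma-\bar\alpha\bar\beta\bar\gamma)$.

This identity is classical. Up to scaling, it is the three-term case of the
identity behind Strassen's laser method~\cite{strassen87}, and similar triples
of products occur in~\cite{strassen69,hk}. Approximate
algorithms~\cite{bini,strassen87} make such errors small by rescaling the
variables, while Pan's trilinear aggregation~\cite{pan} collects them and
removes them with a few more multiplications. We are led to the following
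question.

\begin{question}\label{q:main}
Can a matrix product be split into groups of four useful products as
in~\eqref{eq:three}, in such a way that the sum of the errors can be removed
without any further multiplication?
\end{question}

\section{Six involutions as a blueprint of the decomposition}\label{sec:involutions}

\subsection{Commutation relations}

Let $\mat{I}$ be the $\ms{2}{2}$ identity matrix,
$\mat{F}=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and
$\mat{D}=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$. We use six
Kronecker products, shown with their action on a vector
$z=(z_{1},z_{2},z_{3},z_{4})$. All vectors are column vectors.
\begin{equation}\label{eq:square}
\begin{aligned}
 \mat{S}_{0}&=\mat{I}\otimes\mat{D}:\ z\mapsto(z_{1},-z_{2},z_{3},-z_{4}),&\qquad
 \mat{T}_{0}&=\mat{D}\otimes\mat{I}:\ z\mapsto(z_{1},z_{2},-z_{3},-z_{4}),\\
 \mat{S}_{1}&=\mat{F}\otimes\mat{I}:\ z\mapsto(z_{3},z_{4},z_{1},z_{2}),&
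 \mat{T}_{1}&=\mat{I}\otimes\mat{F}:\ z\mapsto(z_{2},z_{1},z_{4},z_{3}),\\
 \mat{S}_{2}&=\mat{F}\otimes\mat{D}:\ z\mapsto(z_{3},-z_{4},z_{1},-z_{2}),&
 \mat{T}_{2}&=\mat{D}\otimes\mat{F}:\ z\mapsto(z_{2},z_{1},-z_{4},-z_{3}).
\end{aligned}
\end{equation}
They form two columns of the $\ms{3}{3}$ array that Mermin and Peres used in the
foundations of quantum mechanics~\cite{mermin,peres}. We only need the following
properties.

\begin{lemma}\label{lem:square}
The six matrices~\eqref{eq:square} are symmetric and square to the identity.
\begin{enumerate}
\item If $q\neq r$, then $\mat{S}_{r}\mat{T}_{q}=-\mat{T}_{q}\mat{S}_{r}$. All
other pairs commute.
\item For each $r$, there is a basis $\mathcal{W}_{r}$ of~$\QQ^{4}$ consisting
of one vector $w$ with $\mat{S}_{r}w=\sigma w$ and $\mat{T}_{r}w=\tau w$ for
each pair of signs $(\sigma,\tau)$. These vectors have entries in $\{0,\pm1\}$
and squared length $1$ or~$4$.
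\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $\mat{F}$ and $\mat{D}$ are symmetric involutions and
$\mat{F}\mat{D}=-\mat{D}\mat{F}$. So two of the Kronecker products anticommute
when $\mat{F}$ meets $\mat{D}$ in exactly one position, and they commute
otherwise. This gives the first item. For the second, take the canonical basis
for~$\mathcal{W}_{0}$, the vectors $(1,\tau,\sigma,\sigma\tau)$
for~$\mathcal{W}_{1}$, and the vectors $(1,\tau,\sigma,-\sigma\tau)$
for~$\mathcal{W}_{2}$.
\end{proof}

\subsection{The cycle of columns}

From now on $n\geq2$, the matrix $\mat{A}$ has size $\ms{4}{4}$, and the columns
of $\mat{B}$ and $\mat{C}$ are indexed by $\ZZ/2n\ZZ$. Fix a colouring
\begin{equation}\label{eq:colour}
 \rho:\ZZ/2n\ZZ\to\{0,1,2\}\qquad\text{such that }\rho(i+2)\neq\rho(i)
 \text{ for all }i.
\end{equation}
Such a colouring exists. Indeed, the map $i\mapsto i+2$ has two cycles of
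length~$n$. Each can be coloured alternately $0$ and~$1$, with colour~$2$ for
its last element when $n$ is odd.

\begin{notation}\label{not:edge}
An \emph{edge} is a pair $e=(j,k)$ with $j$ even and $k=j+\varepsilon$, where
$\varepsilon=\pm1$. There are $2n$ edges, and each column lies on two of them.
We put $k'=j-\varepsilon$ and $j'=k+\varepsilon$, so that $k',j,k,j'$ are four
distinct consecutive columns. Let $(\mat{G},\mat{H})$ stand for
$(\mat{S},\mat{T})$ if $\varepsilon=1$, and for $(\mat{T},\mat{S})$ if
$\varepsilon=-1$. We attach to~$e$ the matrices
\[
\begin{aligned}
 \mat{M}=\mat{M}_{e}&=\mat{G}_{\rho(k)},&\qquad
 \mat{M}^{\circ}&=\mat{H}_{\rho(k)},&\qquad
 \mat{M}'&=\mat{H}_{\rho(k')},\\
 \mat{N}=\mat{N}_{e}&=\mat{G}_{\rho(j)},&
 \mat{N}^{\circ}&=\mat{H}_{\rho(j)},&
 \mat{N}'&=\mat{H}_{\rho(j')},
\end{aligned}
\]
and the linear map $\theta_{e}:\mat{A}\mapsto\mat{M}_{e}\mat{A}\mat{N}_{e}$.
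\end{notation}

By Lemma~\ref{lem:square} and~\eqref{eq:colour},
\begin{equation}\label{eq:relations}
\begin{aligned}
 \mat{M}\mat{M}'&=-\mat{M}'\mat{M},&\qquad
 &\mat{M}^{\circ}\text{ commutes with }\mat{M}\text{ and }\mat{M}',\\
 \mat{N}\mat{N}'&=-\mat{N}'\mat{N},&
 &\mat{N}^{\circ}\text{ commutes with }\mat{N}\text{ and }\mat{N}'.
\end{aligned}
\end{equation}
The two edges adjacent to $e$ are $f=(j,k')$ and $g=(j',k)$. Both have
sign~$-\varepsilon$, so the letters $\mat{G}$ and $\mat{H}$ are exchanged for
them, and
\begin{equation}\label{eq:neighbours}
 (\mat{M}_{f},\mat{N}_{f})=(\mat{M}',\mat{N}^{\circ}),\qquad
 (\mat{M}_{g},\mat{N}_{g})=(\mat{M}^{\circ},\mat{N}').
\end{equation}
The next lemma shares the work for one column between its two edges.

\begin{lemma}\label{lem:halves}
If $e$ and $e'$ are the two edges through a column, then
\[
 \tfrac12(1+\theta_{e'})(1-\theta_{e})
 +\tfrac12(1+\theta_{e})(1-\theta_{e'})=1 .
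\]
\end{lemma}

\begin{proof}
The left side equals $1-\frac12(\theta_{e}\theta_{e'}+\theta_{e'}\theta_{e})$.
By~\eqref{eq:relations} and~\eqref{eq:neighbours}, one of the pairs
$\{\mat{M}_{e},\mat{M}_{e'}\}$ and $\{\mat{N}_{e},\mat{N}_{e'}\}$ anticommutes
and the other commutes. Thus $\theta_{e}\theta_{e'}=-\theta_{e'}\theta_{e}$.
\end{proof}

\subsection{The vectors attached to an edge}

\begin{definition}\label{def:vectors}
Let $e=(j,k)$ be an edge and let $\mu,\nu\in\{1,-1\}$. Let
$v\in\mathcal{W}_{\rho(k)}$ and $u\in\mathcal{W}_{\rho(j)}$ be the basis vectors
such that
\[
 \mat{M}v=v,\qquad\mat{M}^{\circ}v=\mu v,\qquad
 \mat{N}u=-u,\qquad\mat{N}^{\circ}u=\nu u .
\]
With $d=(\tr{v}v)(\tr{u}u)$, which is $1$, $4$ or $16$, we put
\[
 \bar v=\nu\,\mat{M}'v,\quad \bar u=\mu\,\mat{N}'u,\quad
 t=v+\bar v,\quad s=u+\bar u,\quad
 \alpha=\frac{\tr{v}\mat{A}u}{d},\quad
 \bar\alpha=\frac{\tr{\bar v}\mat{A}\bar u}{d}.
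\]
\end{definition}

The dependence on $(e,\mu,\nu)$ is left implicit. From~\eqref{eq:relations} we
obtain
\begin{equation}\label{eq:actions}
\begin{aligned}
 \mat{M}\bar v&=-\bar v,&\qquad \mat{M}^{\circ}\bar v&=\mu\bar v,&\qquad
 \mat{M}'v&=\nu\bar v,&\qquad \mat{M}'\bar v&=\nu v,\\
 \mat{N}\bar u&=\bar u,& \mat{N}^{\circ}\bar u&=\nu\bar u,&
 \mat{N}'u&=\mu\bar u,& \mat{N}'\bar u&=\mu u.
\end{aligned}
\end{equation}
The three identities below correspond to the three parts of the right side
of~\eqref{eq:three}.

\begin{lemma}\label{lem:edge}
Let $e=(j,k)$ be an edge, with adjacent edges $f=(j,k')$ and $g=(j',k)$. Then
\begin{align}
 \sum_{\mu,\nu}t\,\tr{(\alpha u+\bar\alpha\bar u)}
  &=\tfrac12(1+\theta_{f})(1-\theta_{e})\mat{A},\label{eq:even}\\
 \sum_{\mu,\nu}(\alpha v+\bar\alpha\bar v)\,\tr{s}
  &=\tfrac12(1+\theta_{g})(1-\theta_{e})\mat{A},\label{eq:odd}\\
 2\sum_{\mu,\nu}\bigl(\alpha\,v\tr{u}-\bar\alpha\,\bar v\tr{\bar u}\bigr)
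  &=\mat{M}\mat{A}-\mat{A}\mat{N}.\label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
For a fixed edge, $v$ depends only on~$\mu$, and $u$ only on~$\nu$. The two
vectors~$v$ and the two vectors $\mat{M}'v$ have the same length. They are joint
eigenvectors of the symmetric matrices $\mat{M}$ and $\mat{M}^{\circ}$ with four
different pairs of eigenvalues, so they form an orthogonal basis. The same holds
for the two vectors~$u$ and the two vectors $\mat{N}'u$.

The sixteen outer products of these two bases form a basis of the $\ms{4}{4}$
matrices. It is orthogonal for the Frobenius product, and its elements have
squared norm~$d$. The map $\theta_{e}$ multiplies each element by the product of
the corresponding eigenvalues of $\mat{M}$ and~$\mat{N}$. Up to sign, the eight
elements for which this product is~$-1$ are the four matrices $v\tr{u}$ and the
four matrices $\bar v\tr{\bar u}$. The coordinates of~$\mat{A}$ along them are
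$\alpha$ and~$\bar\alpha$. Therefore
\begin{equation}\label{eq:projection}
 \tfrac12(1-\theta_{e})\mat{A}
 =\sum_{\mu,\nu}\bigl(\alpha\,v\tr{u}+\bar\alpha\,\bar v\tr{\bar u}\bigr).
\end{equation}
By~\eqref{eq:neighbours} and~\eqref{eq:actions},
\[
 \theta_{f}(v\tr{u})=\bar v\tr{u},\qquad
 \theta_{f}(\bar v\tr{\bar u})=v\tr{\bar u},\qquad
 \theta_{g}(v\tr{u})=v\tr{\bar u},\qquad
 \theta_{g}(\bar v\tr{\bar u})=\bar v\tr{u}.
\]
Applying $1+\theta_{f}$ to~\eqref{eq:projection} thus gives~\eqref{eq:even}, and
applying $1+\theta_{g}$ gives~\eqref{eq:odd}. Finally, multiplying
\eqref{eq:projection} on the left by $2\mat{M}$ gives~\eqref{eq:error}, because
$\mat{M}v=v$, $\mat{M}\bar v=-\bar v$ and $\mat{M}^{2}$ is the identity.
\end{proof}

\section{A rational \texorpdfstring{$\FMMA{4}{4}{2n}{24n}$}{<4x4x2n:24n>}
tensor decomposition}\label{sec:decomposition}

To each edge $e=(j,k)$ and each pair of signs $(\mu,\nu)$ we associate three
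terms:
\begin{align}
 m_{1}&=\tfrac12\,\alpha\cdot
   \tr{s}(b_{k}+b_{j}+\mu b_{j'})\cdot
   \tr{t}(c_{j}+c_{k}-\nu c_{k'}),\label{eq:m1}\\
 m_{2}&=-\tfrac12\,\bar\alpha\cdot
   \tr{s}(b_{k}-b_{j}+\mu b_{j'})\cdot
   \tr{t}(c_{j}-c_{k}-\nu c_{k'}),\label{eq:m2}\\
 m_{3}&=-\tfrac12\,(\alpha-\bar\alpha)\cdot
   \bigl(\tr{s}(b_{k}+\mu b_{j'})-\tr{(u-\bar u)}b_{j}\bigr)\cdot
   \bigl(\tr{t}(c_{j}-\nu c_{k'})-\tr{(v-\bar v)}c_{k}\bigr).\label{eq:m3}
\end{align}
Each is a product of linear forms in $\mat{A}$, in $\mat{B}$ and in $\mat{C}$,
with coefficients in $\ZZ[1/2]$. There are $2n\cdot4\cdot3=24n$ terms. The next
statement therefore implies Theorem~\ref{thm:main}, and its proof answers
Question~\ref{q:main} for these formats.

\begin{theorem}\label{thm:identity}
For every $n\geq2$ and every colouring satisfying~\eqref{eq:colour},
\[
 \sum_{e}\sum_{\mu,\nu}(m_{1}+m_{2}+m_{3})
 =\sum_{i\in\ZZ/2n\ZZ}\tr{c_{i}}\mat{A}\,b_{i}.
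\]
\end{theorem}

\begin{proof}
For odd~$k$ and even~$j$, define the corrected columns
\begin{equation}\label{eq:corrected}
 \tilde b_{k}=b_{k}+\sum_{i=k\pm1}\mat{N}_{(i,k)}\,b_{i},\qquad
 \tilde c_{j}=c_{j}-\sum_{i=j\pm1}\mat{M}_{(j,i)}\,c_{i}.
\end{equation}

Fix an edge $e=(j,k)$ and signs $\mu,\nu$. By~\eqref{eq:neighbours}, we have
$\tilde b_{k}=b_{k}+\mat{N}b_{j}+\mat{N}'b_{j'}$ and
$\tilde c_{j}=c_{j}-\mat{M}c_{k}-\mat{M}'c_{k'}$. We apply
Lemma~\ref{lem:three} with
\begin{equation}\label{eq:substitution}
 x=\tr{s}\tilde b_{k},\quad \beta=\tr{u}b_{j},\quad
 \bar\beta=\tr{\bar u}b_{j},\qquad
 y=\tr{t}\tilde c_{j},\quad \gamma=\tr{v}c_{k},\quad
 \bar\gamma=\tr{\bar v}c_{k}.
\end{equation}
By~\eqref{eq:actions}, $\mat{N}s=-(u-\bar u)$, $\mat{N}'s=\mu s$,
$\mat{M}t=v-\bar v$ and $\mat{M}'t=\nu t$. Since these matrices are symmetric,
\[
 x=\tr{s}(b_{k}+\mu b_{j'})-\tr{(u-\bar u)}b_{j},\qquad
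 y=\tr{t}(c_{j}-\nu c_{k'})-\tr{(v-\bar v)}c_{k}.
\]
It follows that
\[
\begin{aligned}
 x+2\beta&=\tr{s}(b_{k}+b_{j}+\mu b_{j'}),&\qquad
 y+2\gamma&=\tr{t}(c_{j}+c_{k}-\nu c_{k'}),\\
 x-2\bar\beta&=\tr{s}(b_{k}-b_{j}+\mu b_{j'}),&
 y-2\bar\gamma&=\tr{t}(c_{j}-c_{k}-\nu c_{k'}).
\end{aligned}
\]
So the left side of~\eqref{eq:three} is exactly $m_{1}+m_{2}+m_{3}$.

Summing the right side of~\eqref{eq:three} over $\mu$ and~$\nu$ and using
Lemma~\ref{lem:edge}, we find that the edge~$e$ contributes
\[
 \tr{\tilde c_{j}}\Bigl[\tfrac12(1+\theta_{f})(1-\theta_{e})\mat{A}\Bigr]b_{j}
 +\tr{c_{k}}\Bigl[\tfrac12(1+\theta_{g})(1-\theta_{e})\mat{A}\Bigr]\tilde b_{k}
 +\tr{c_{k}}(\mat{M}_{e}\mat{A}-\mat{A}\mat{N}_{e})\,b_{j}.
\]
We now sum over the edges. By Lemma~\ref{lem:halves}, the first brackets of the
two edges through an even column add up to~$\mat{A}$, and so do the second
brackets of the two edges through an odd column. The total is
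\begin{equation}\label{eq:total}
 \sum_{j\text{ even}}\tr{\tilde c_{j}}\mat{A}\,b_{j}
 +\sum_{k\text{ odd}}\tr{c_{k}}\mat{A}\,\tilde b_{k}
 +\sum_{e=(j,k)}\tr{c_{k}}(\mat{M}_{e}\mat{A}-\mat{A}\mat{N}_{e})\,b_{j}.
\end{equation}
By~\eqref{eq:corrected}, the first two sums are respectively
\[
 \sum_{j\text{ even}}\tr{c_{j}}\mat{A}\,b_{j}
 -\sum_{e=(j,k)}\tr{c_{k}}\mat{M}_{e}\mat{A}\,b_{j}
 \qquad\text{and}\qquad
 \sum_{k\text{ odd}}\tr{c_{k}}\mat{A}\,b_{k}
 +\sum_{e=(j,k)}\tr{c_{k}}\mat{A}\mat{N}_{e}\,b_{j}.
\]
The sums over edges in~\eqref{eq:total} therefore cancel, and
$\sum_{i}\tr{c_{i}}\mat{A}\,b_{i}$ remains.
\end{proof}

The vectors $u,\bar u$ are linearly independent, as are $v,\bar v$. Hence the
factors of $m_{1}$ and $m_{2}$ have rank one, and those of $m_{3}$ have rank
two. The type of the decomposition is
\begin{equation}\label{eq:type}
 8n\,X^{2}Y^{2}Z^{2}+16n\,XYZ .
\end{equation}

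\begin{remark}
For $n=2$, the type~\eqref{eq:type} is that of the decomposition in~\cite{dps}.
The left factors form sixteen dependent triples
$(\alpha,\bar\alpha,\alpha-\bar\alpha)$, four on each edge, in agreement with
the structure described in~\cite{agarwal}. We do not need, and do not prove,
that the two decompositions lie in the same isotropy orbit.
\end{remark}

The left factors in~\eqref{eq:type} have mean rank~$4/3$. A standard flattening
argument (see e.g.~\cite{friedman}) shows that one cannot do better without
raising this mean.

\begin{proposition}\label{prop:limit}
Over any field, a decomposition $\FMMA{\ell}{m}{p}{r}$ whose left factors have
mean rank at most $4/3$ satisfies $r\geq\frac34\ell mp$. Hence, in
characteristic different from~$2$ and for $n\geq2$, the least number of terms of
such a decomposition in the format $4{\times}4{\times}2n$ is exactly~$24n$.
\end{proposition}

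\begin{proof}
Arrange the coefficients of the monomials $a_{xy}b_{y'z}c_{x'z'}$
in~\eqref{eq:trilinear} into a matrix with row index $(x,y',z)$ and column index
$(x',y,z')$. The left side gives the identity matrix of order $\ell mp$. Up to a
permutation of the columns, the $h$-th term on the right gives the Kronecker
product of $L_{h}$ with a matrix of rank at most one. Thus
$\ell mp\leq\sum_{h}\operatorname{rank}L_{h}\leq\frac43r$. The decomposition of
Theorem~\ref{thm:identity} attains this bound.
\end{proof}

This bound concerns a restricted class of decompositions. It is not a lower
bound on the tensor rank.

\section{LRP representation of the
\texorpdfstring{$\FMMA{4}{4}{6}{72}$}{<4x4x6:72>} algorithm}\label{sec:lrp}

We now take $n=3$ and $\rho(i)=i\bmod3$, and describe the algorithm by its left
forms, its right forms and the recombination of its products.
Table~\ref{tab:72} lists the $24$ quadruples $(v,\bar v,u,\bar u)$ of
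Definition~\ref{def:vectors}. For each of them, put $s=u+\bar u$, $t=v+\bar v$,
$\alpha=\tr{v}\mat{A}u/d$ and $\bar\alpha=\tr{\bar v}\mat{A}\bar u/d$, and
compute three products:
\begin{equation}\label{eq:products}
\begin{aligned}
 p_{1}&=\alpha\cdot\tr{s}(b_{k}+b_{j}+\mu b_{j'}),\\
 p_{2}&=\bar\alpha\cdot\tr{s}(b_{k}-b_{j}+\mu b_{j'}),\\
 p_{3}&=(\alpha-\bar\alpha)\cdot
  \bigl(\tr{s}(b_{k}+\mu b_{j'})-\tr{(u-\bar u)}b_{j}\bigr).
\end{aligned}
\end{equation}
The output is initially zero. With $q=(p_{1}-p_{2}-p_{3})/2$, each quadruple
adds
\begin{equation}\label{eq:output}
 q\,t\ \text{ to column }j,\qquad
 -\nu\,q\,t\ \text{ to column }k',\qquad
 \tfrac12\bigl((p_{1}+p_{2})\,t+p_{3}\,(v-\bar v)\bigr)\ \text{ to column }k.
\end{equation}
These are the coefficients of $c_{j}$, $c_{k'}$ and $c_{k}$
in~\eqref{eq:m1}--\eqref{eq:m3}, so the final output is $\mat{A}\cdot\mat{B}$.

\begin{table}[ht]
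\centering
\begin{tabular}{cc|cccc|cccc}
$\mu$&$\nu$&$v$&$\bar v$&$u$&$\bar u$&$v$&$\bar v$&$u$&$\bar u$\\
\hline
&&\multicolumn{4}{c|}{$(k',j,k,j')=(5,0,1,2)$, $d=4$}
 &\multicolumn{4}{c}{$(k',j,k,j')=(1,0,5,4)$, $d=4$}\\
$+$&$+$&\sv{++++}{++--}{0+00}{+000}&\sv{+++-}{+-++}{00+0}{+000}\\
$+$&$-$&\sv{++++}{--++}{000+}{00-0}&\sv{+++-}{-+--}{000+}{0+00}\\
$-$&$+$&\sv{+-+-}{-++-}{0+00}{-000}&\sv{++-+}{-+++}{00+0}{-000}\\
$-$&$-$&\sv{+-+-}{+--+}{000+}{00+0}&\sv{++-+}{+---}{000+}{0-00}\\
\hline
&&\multicolumn{4}{c|}{$(k',j,k,j')=(1,2,3,4)$, $d=4$}
 &\multicolumn{4}{c}{$(k',j,k,j')=(3,2,1,0)$, $d=16$}\\
$+$&$+$&\sv{+000}{0+00}{++-+}{+++-}&\sv{++++}{+-+-}{+-++}{+++-}\\
$+$&$-$&\sv{+000}{0-00}{+---}{-+--}&\sv{++++}{-+-+}{+---}{++-+}\\
$-$&$+$&\sv{00+0}{000+}{++-+}{---+}&\sv{++--}{+--+}{+-++}{---+}\\
$-$&$-$&\sv{00+0}{000-}{+---}{+-++}&\sv{++--}{-++-}{+---}{--+-}\\
\hline
&&\multicolumn{4}{c|}{$(k',j,k,j')=(3,4,5,0)$, $d=16$}
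 &\multicolumn{4}{c}{$(k',j,k,j')=(5,4,3,2)$, $d=4$}\\
$+$&$+$&\sv{+++-}{++-+}{++--}{++++}&\sv{+000}{00+0}{+-+-}{++++}\\
$+$&$-$&\sv{+++-}{--+-}{+--+}{+-+-}&\sv{+000}{00-0}{+--+}{--++}\\
$-$&$+$&\sv{+-++}{+---}{++--}{----}&\sv{0+00}{000-}{+-+-}{----}\\
$-$&$-$&\sv{+-++}{-+++}{+--+}{-+-+}&\sv{0+00}{000+}{+--+}{++--}\\
\hline
\end{tabular}
\caption{Coefficients of the $\FMMA{4}{4}{6}{72}$ algorithm, with one block for
each edge. A string such as \texttt{0-00} denotes the vector $(0,-1,0,0)$.}
\label{tab:72}
\end{table}

\begin{example}
Let the only non-zero entry of~$\mat{A}$ be a~$1$ in its upper left corner, and
let the only non-zero column of~$\mat{B}$ be $b_{0}=(z_{1},z_{2},z_{3},z_{4})$.
Four edges involve~$b_{0}$. Their contributions~\eqref{eq:output}, multiplied
by~$2$, are
\[
\begin{array}{c|ccc}
(j,k)&\text{column }0&\text{column }1&\text{column }5\\
\hline
(0,1)&(z_{1},z_{1},-z_{1},z_{1})&-(0,z_{1}+z_{2},0,z_{1}-z_{2})
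     &-(z_{1},z_{1},-z_{1},z_{1})\\
(0,5)&(z_{1},-z_{1},z_{1},-z_{1})&-(z_{1},-z_{1},z_{1},-z_{1})
     &-(0,0,z_{1}+z_{3},z_{3}-z_{1})\\
(2,1)&0&(z_{1},z_{2},z_{1},-z_{2})&0\\
(4,5)&0&0&(z_{1},z_{1},z_{3},z_{3})
\end{array}
\]
and they add nothing to the other columns. Column~$0$ of the output is
$(z_{1},0,0,0)$, and the errors in columns $1$ and~$5$ cancel.
\end{example}

\section{A straight-line program for the
\texorpdfstring{$\FMMA{4}{4}{6}{72}$}{<4x4x6:72>} algorithm}\label{sec:slp}

The proof of Theorem~\ref{thm:identity} also shows which subexpressions to
share. We count additions and subtractions, leaving aside changes of sign and
multiplications by powers of~$2$. The four inner products of a vector with the
elements of $\mathcal{W}_{r}$ cost nothing for $r=0$. For $r=1,2$ they cost $8$
additions, by a Hadamard transform.

\begin{itemize}
\item \emph{Left forms.} The vectors $\mat{A}w$, for $w$ in the three bases,
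cost $64$ additions. Up to sign, they include every $\mat{A}u$ and
$\mat{A}\bar u$. Each edge uses four of them and takes two inner products with
each. These inner products are free if $\rho(k)=0$. On the four other edges they
involve two sign vectors that agree in exactly two positions, so each pair costs
$4$ additions, for a total of~$64$. With the $24$ differences
$\alpha-\bar\alpha$, this makes $152$ additions.

\item \emph{Right forms.} The three corrected columns $\tilde b_{k}$ cost $24$
additions. Each vector~$s$ has two non-zero entries, so the forms~$x$
of~\eqref{eq:substitution} cost~$24$. The forms $\beta$ and $\bar\beta$ come
from two Hadamard transforms and cost~$16$. The forms $x+2\beta$ and
$x-2\bar\beta$ cost~$48$. This makes $112$ additions.

\item \emph{Recombination.} In the same way, the $72$ forms in the $24$ entries
of~$\mat{C}$ cost $112$ additions. By the transposition principle, the output is
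obtained from the products with $112+72-24=160$ additions.
\end{itemize}

The program thus uses $72$ products and $424$ additions. We have not tried to
minimise the latter number.

\section{Conclusion}

Over rings containing~$1/2$, the saving of one product in four known for
$\ms{4}{4}$ matrices persists for every even number of columns from four
onwards. The new bound is the case of six columns, since for $n\geq4$ the count
$24n$ also follows by juxtaposing the cases $n=2$ and $n=3$. Used recursively
after symmetrisation, the new algorithm has exponent $3\log_{96}72\approx2.811$,
against $2.820$ for $73$ multiplications. It does not improve on the exponent
$\log_{4}48\approx2.7925$.

The construction uses the inverse of~$2$, and it needs a cycle of even length
because the two ends of an edge play different roles. It therefore leaves open
whether $72$ multiplications suffice in characteristic~$2$. It also leaves open
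whether twelve multiplications per column suffice in characteristic~$0$ for five
or seven columns, which would give $\FMMA{4}{4}{5}{60}$ and
$\FMMA{4}{4}{7}{84}$.

\begin{thebibliography}{99}

\bibitem{agarwal}
A.~Agarwal.
Certified local rank and uniqueness barriers for a 48-term
matrix-multiplication decomposition.
arXiv:2609.13596, 2026.

\bibitem{bini}
D.~Bini, M.~Capovani, F.~Romani and G.~Lotti.
$O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication.
\emph{Inform. Process. Lett.}, 8(5):234--235, 1979.

\bibitem{dps}
J.-G.~Dumas, C.~Pernet and A.~Sedoglavic.
A non-commutative algorithm for multiplying $4\times4$ matrices using 48
non-complex multiplications.
arXiv:2506.13242, 2025.

\bibitem{accurate}
J.-G.~Dumas, C.~Pernet and A.~Sedoglavic.
A more accurate rational non-commutative algorithm for multiplying $4\times4$
matrices using 48 multiplications.
arXiv:2603.18699, 2026.

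\bibitem{practice}
J.-G.~Dumas, C.~Pernet, A.~Sedoglavic, J.~Stapleton and P.~Tichavsk\'y.
Fast matrix multiplication via recursive $\FMMA{4}{4}{4}{48}$ algorithms into
practice.
arXiv:2609.12027, 2026.

\bibitem{fawzi}
A.~Fawzi et al.
Discovering faster matrix multiplication algorithms with reinforcement learning.
\emph{Nature}, 610:47--53, 2022.

\bibitem{friedman}
J.~Friedman.
Inner rank and lower bounds for matrix multiplication.
arXiv:1706.04225, 2017.

\bibitem{hk}
J.~E.~Hopcroft and L.~R.~Kerr.
On minimizing the number of multiplications necessary for matrix multiplication.
\emph{SIAM J. Appl. Math.}, 20(1):30--36, 1971.

\bibitem{kaporin}
I.~E.~Kaporin.
Semi-analytical solution of Brent equations.
\emph{Doklady Mathematics}, 110(1):318--322, 2024.

\bibitem{kw}
M.~Kauers and I.~Wood.
Exploring the meta flip graph for matrix multiplication.
arXiv:2510.19787, 2025.

\bibitem{lwh}
X.~Li, Y.~Wang and S.~Hu.
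Substitution and quotient of the isotropy group action.
arXiv:2607.15069, 2026.

\bibitem{mermin}
N.~D.~Mermin.
Simple unified form for the major no-hidden-variables theorems.
\emph{Phys. Rev. Lett.}, 65:3373--3376, 1990.

\bibitem{msy}
Y.~Moran, O.~Schwartz and S.~Yuan.
Complex to rational fast matrix multiplication.
arXiv:2602.13171, 2026.

\bibitem{alphaevolve}
A.~Novikov et al.
AlphaEvolve: a coding agent for scientific and algorithmic discovery.
arXiv:2506.13131, 2025.

\bibitem{pan}
V.~Ya.~Pan.
New fast algorithms for matrix operations.
\emph{SIAM J. Comput.}, 9(2):321--342, 1980.

\bibitem{peres}
A.~Peres.
Incompatible results of quantum measurements.
\emph{Phys. Lett. A}, 151:107--108, 1990.

\bibitem{perminov}
A.~I.~Perminov.
Meta flip graph meets serendipitous product: new fast matrix multiplication
results.
arXiv:2606.02480, 2026.

\bibitem{catalogue}
A.~Sedoglavic.
Yet another catalogue of fast matrix multiplication algorithms.
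\url{https://fmm.univ-lille.fr/4x4x6.html}.

\bibitem{smirnov}
A.~V.~Smirnov.
Bilinear algorithm $\FMMA{4}{4}{6}{73}$ for matrix multiplication.
Preprint, January 2023.

\bibitem{strassen69}
V.~Strassen.
Gaussian elimination is not optimal.
\emph{Numer. Math.}, 13:354--356, 1969.

\bibitem{strassen87}
V.~Strassen.
Relative bilinear complexity and matrix multiplication.
\emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.

\end{thebibliography}
\end{document}
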